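\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\title{A Short Proof that Computing a Minimal Set of\\
$t$-Spanning Motion Primitives is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the problem of selecting as few motion
primitives as possible so that each configuration of a state lattice
can be reached at no more than $t$ times its optimal cost. Botros and
Smith showed that the decision version is NP-complete by encoding a
graph spanner problem in a planar lattice. We give a shorter proof,
directly from vertex cover, that applies to every fixed rational
$t\geq 1$. The lattice is a set of consecutive integers in which all
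paths to a given vertex have the same cost, so the argument concerns
only the last motion of a path. The same reduction rules out a
polynomial-time constant-factor approximation unless
$\mathrm{P}=\mathrm{NP}$. A separate reduction shows that for every
fixed rational $t>1$, the problem remains hard in a rectangular
workspace if non-Euclidean costs obeying the triangle inequality are
allowed.
\end{abstract}

\section{Introduction}

A lattice planner discretizes the configurations of a robot and moves
between them by concatenating pre-computed motions, called
\emph{motion primitives}~\cite{pkk}. The number of primitives governs
the branching factor of the search, so small sets are desirable as long
as they produce good paths. In~\cite{pk}, the authors seek a small set
that reaches each configuration within a factor $t$ of its optimal
cost, and propose a heuristic for finding one. Finding a smallest such
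set is the minimum $t$-spanning control set (MTSCS) problem.

In~\cite[Theorem III.1]{bs}, Botros and Smith show that the MTSCS
problem is NP-hard. Their reduction starts from the minimum graph
$t$-spanner problem, whose hardness requires a reduction of its
own~\cite{cai}. They place the graph on a half circle so that its edge
vectors are distinct, generate a lattice from these vectors, assign
costs using shortest paths, and match paths in the lattice with paths
in the graph. Membership in NP is then deduced from a mixed integer
linear program. The same authors study lattices with several starting
vertices in~\cite{bs2}, and refer to~\cite[Theorem 5.2.1]{thesis} for
the hardness of that variant. We have not examined the argument
in~\cite{thesis}, and we know of no other proof.

The main contribution of this paper is a proof of the theorem
of~\cite{bs} that needs no spanner problem, no distinct edge vectors,
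and no comparison of path lengths. Consider a robot that moves forward
along the integers, paying $p$ for a step of length $p$. Every route
from $0$ to $j$ costs $j$, so the value of $t$ is irrelevant. Moreover,
a set of steps reaches all vertices exactly when it offers a valid last
step into each of them. This is a covering condition, and a vertex
cover instance can be written into it directly.
Section~\ref{sec:main} contains the whole proof.
Section~\ref{sec:convex} is an independent supplement on convex
workspaces, prompted by the closing remarks of~\cite{bs}.

If each lattice edge is labeled by its primitive, our instances ask for
the fewest labels with which all vertices can be reached. This is a
directed relative of the minimum label spanning tree problem, and the
idea of expressing a covering problem through the choice of labels is
familiar from that setting~\cite{cl,kw}. In a lattice, however, the
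label of an edge is dictated by its endpoints, and each label is itself
a vertex that must be reached. A suitable numbering of the input graph
meets both requirements.

\section{Background and Problem Statement}

In this section we recall the model of~\cite{bs} and the problem from
which we reduce.

\subsection{State Lattices}

Let $G$ be a subgroup of $\mathrm{SE}(d)$ with identity $s$. Elements
of $G$ serve both as configurations and as motions: applying motion $p$
at configuration $i$ leads to $i\cdot p$. A steering function gives the
trajectory of this motion, and its \emph{swath} is the set of points
that the robot occupies along the way.

\begin{definition}[Valid Concatenation]
Given a bounded workspace $W\subset\mathbb{R}^d$, the concatenation
$i\cdot p=j$ is \emph{valid}, written $i\oplus p=j$, if its swath lies
in $W$.
\end{definition}

The model also allows the valid concatenations to be prescribed
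directly~\cite[Section II-B]{bs}, and the reduction in~\cite{bs}
prescribes them in this way. We do the same, and then exhibit a
workspace that produces exactly the prescribed concatenations.

\begin{definition}[Lattice]
The \emph{lattice} $L$ generated by $B\subseteq G$ consists of $s$ and
all configurations obtained from $s$ by successive valid concatenations
with elements of $B$. Its elements are called \emph{vertices}.
\end{definition}

Costs are given by an \emph{almost-metric}
$c:L\to\mathbb{R}_{\geq0}$. This means that $c(p)=0$ only if $p=s$,
and that $c(r)\leq c(p)+c(q)$ whenever
$(i\oplus p)\oplus q=i\oplus r$ within $L$. Each valid concatenation
$i\oplus p=j$ with $i,p,j\in L$ is an \emph{edge} from $i$ to $j$ with
primitive $p$ and cost $c(p)$. The primitive $s$ leaves the robot in
place, and we ignore the loops it creates.

\subsection{The Minimum $t$-Spanning Control Set Problem}

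For $E\subseteq L$, a \emph{path in $E$ to $j$} is a sequence of edges
leading from $s$ to $j$ whose primitives lie in $E$. Let $d^E(j)$ be
the least total cost of such a path, or $\infty$ if there is none.

\begin{definition}[$t$-reachability]
A vertex $j$ is \emph{$t$-reachable} from $E$ if $d^E(j)\leq t\,c(j)$.
The set $E$ \emph{$t$-spans} $L$ if this holds for all $j\in L$.
\end{definition}

\begin{problem}[MTSCS]\label{prob}\mbox{}\\
\textbf{Input:} A lattice $L$, an almost-metric $c$, and $t\geq1$.\\
\textbf{Output:} A smallest set $E\subseteq L$ that $t$-spans $L$.
\end{problem}

The decision version asks whether some $t$-spanning set has at most a
given size. As an input, the lattice is finite and is listed explicitly
by its vertices and edges, with the primitive of each edge. The costs
and $t$ are rational, and numbers are written in binary.

\subsection{Vertex Cover}

A \emph{vertex cover} of a simple graph $H$ is a set of nodes that
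contains an end of every edge. Let $\tau(H)$ be the least size of a
vertex cover. Given $H$ and an integer $K$, it is NP-complete to decide
whether $\tau(H)\leq K$~\cite{karp}. This is the only hardness result
used in the proof of the main theorem.

\section{Hardness of the MTSCS Problem}\label{sec:main}

In this section we prove the main theorem, realize its instances in a
planar workspace, and note a consequence for approximation.

\subsection{The Reduction}

\begin{theorem}\label{thm:main}
Problem~\ref{prob} is NP-hard, and its decision version is NP-complete.
This remains true for every fixed rational $t\geq1$, even when
$G=\mathbb{Z}$, $L=\{0,\dots,N\}$ and $c(p)=p$, with $N$ and the valid
concatenations given in the input.
\end{theorem}

\begin{proof}
The decision version is in NP, since one shortest path computation
from $s$ checks whether a given set $t$-spans $L$.

Given a graph $H$, number its nodes $2,\dots,n$ and its edges
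$n+1,\dots,N$. For $j=1,\dots,N$, define
\[
A_j=\begin{cases}
\{1,j\} & \text{if } j\leq n,\\
\{a,b,j\} & \text{if $j$ is an edge with ends $a,b$.}
\end{cases}
\]
Observe that $j\in A_j\subseteq\{1,\dots,j\}$. In the group
$\mathbb{Z}$, take $B=\{1,\dots,N\}$, and let the valid concatenations
be
\begin{equation}\label{eq:valid}
(j-p)\oplus p=j,\qquad 1\leq j\leq N,\quad p\in A_j.
\end{equation}
These include $0\oplus j=j$, so $L=\{0,\dots,N\}$. The cost $c(p)=p$
is additive and vanishes only at $0$, so it is an almost-metric. The
instance has at most $3N$ edges and is built in polynomial time.

We claim that
\begin{equation}\label{eq:hit}
E \text{ $t$-spans } L \iff E \text{ meets every } A_j.
\end{equation}
If $E$ $t$-spans $L$, then the last primitive of a path in $E$ to $j$
lies in $E\cap A_j$. Conversely, suppose that $E$ meets every $A_j$.
Given $j\geq1$, choose $p\in E\cap A_j$. By induction there is a path
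in $E$ to $j-p$, and appending $p$ gives a path to $j$. Like every path
to $j$, it costs $j\leq t\,c(j)$. This proves~\eqref{eq:hit}.

If $C$ is a vertex cover of $H$, then $\{1\}\cup C$ meets every $A_j$.
Conversely, a set $E$ that meets every $A_j$ contains $1$, because
$A_1=\{1\}$. Keeping the nodes in $E$, and replacing each edge in $E$
by one of its ends, gives a vertex cover of size at most $|E|-1$.
Therefore, $\tau(H)\leq K$ if and only if $L$ has a $t$-spanning set of
size at most $K+1$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.05]
\foreach \x/\p in {0/2,0/3,0/4,0/5,0/6,3/2,2/4}
  {\draw[gray!70] (\x,0) arc (180:0:{\p/2});}
\foreach \x/\p in {0/1,1/1,2/1,3/1,2/3,3/3}
  {\draw[very thick] (\x,0) arc (180:0:{\p/2});}
\foreach \x in {0,...,6}
  {\fill (\x,0) circle (1.8pt); \node[below] at (\x,-0.05) {$\x$};}
\end{tikzpicture}
\caption{The lattice for the graph with nodes $2,3,4$ and edges
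$5=\{2,3\}$, $6=\{3,4\}$. Arcs are valid concatenations, traversed from
left to right. Bold arcs use the control set $\{1,3\}$, which
corresponds to the vertex cover $\{3\}$.}
\label{fig}
\end{figure}

\subsection{An Explicit Workspace}

Figure~\ref{fig} illustrates the reduction, and the drawing can itself
serve as the workspace. Identify $\mathbb{Z}$ with the integer
translations of the plane along the $x$-axis. Consider a point robot
that hops between integer points of this axis along upper semicircles,
at a cost of $2/\pi$ per unit of arc length. A hop from $i$ to $j>i$
costs $j-i$, and no sequence of hops from $i$ to $j$ costs less. Thus
the single hop is an optimal steering function, with cost $c$.

Let $W$ be the union of the semicircles of the hops listed
in~\eqref{eq:valid}. Distinct circles share at most two points, so any
other hop meets $W$ in a finite set and is not valid. Hence the valid
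concatenations for $W$ are exactly those in~\eqref{eq:valid}, and
Theorem~\ref{thm:main} also holds when validity must come from swaths
in a planar workspace.

\subsection{Hardness of Approximation}

\begin{corollary}\label{cor}
Fix a rational $t\geq1$ and a constant $\alpha\geq1$. Unless
$\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always returns a
$t$-spanning set of at most $\alpha$ times the minimum size.
\end{corollary}

\begin{proof}
Replace $H$ by a nonempty family of nonempty sets of nodes, and let
$\tau\geq1$ be the least number of nodes meeting all of them. Finding
such nodes is the set cover problem with sets and elements
interchanged, which is NP-hard to approximate within any constant
factor~\cite{ds}. For the set $S$ numbered $j$, put $A_j=S\cup\{j\}$.
The proof of Theorem~\ref{thm:main} applies as written. It shows that
the optimum is $\tau+1$, and it turns a $t$-spanning set of size at
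most $\alpha(\tau+1)$ into at most $2\alpha\tau$ nodes that meet every
set of the family.
\end{proof}

\section{Hardness in a Convex Workspace}\label{sec:convex}

The authors of~\cite{bs} point out that their reduction depends on
allowing non-convex workspaces, and so does the one above. In this
section we show that for $t>1$ the graph can be encoded in the costs
instead. We borrow the representation of an edge by its two ends and a
common third element from the reduction for Ensemble Computation
in~\cite[Section 3.2.2]{gj}. A numerical version of that device is used
for addition chains in~\cite{dls}.

\begin{theorem}\label{thm:convex}
For every fixed rational $t>1$, Problem~\ref{prob} with general
almost-metric costs is NP-hard for $G=\mathbb{Z}^2$ and a point robot
that moves along straight segments in a rectangular workspace.
Coordinates are written in binary.
\end{theorem}

\begin{proof}
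Let $H$ have nodes $1,\dots,n$. Take $W=[0,3]\times[0,3\cdot4^n]$ and
$B=\{g_0,\dots,g_n\}$, where $g_a=(1,4^a)$. Then $L$ consists of the
sums of at most three generators, with repetition allowed. It has
$O(n^3)$ vertices of $O(n)$ bits each. The first coordinate of a
vertex, which we call its \emph{level}, counts its summands. The
base-$4$ digits of the second coordinate determine them uniquely. A
concatenation of two vertices is valid exactly when their levels add up
to at most $3$.

Call $g_0+g_a+g_b$ a \emph{target} if $\{a,b\}$ is an edge of $H$. Let
$c(s)=0$ and
\[
c(p)=\begin{cases}
t & \text{if $p$ has level $1$},\\
2 & \text{if $p$ has level $2$},\\
1+2/t & \text{if $p$ is a target},\\
3 & \text{for all other $p$ of level $3$}.
\end{cases}
\]
This is an almost-metric, since $2\leq t+t$ and $1+2/t\leq3\leq t+2$.
The instance is built in polynomial time.

A vertex of level $1$ can be reached only in a single step, so every
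$t$-spanning set contains $B$. Suppose that $B\subseteq E$. The
generators reach a vertex of level $\ell$ at cost $\ell t$, so all
vertices other than targets are $t$-reachable. A target must be reached
at cost at most $t+2$. A path with three steps costs $3t>t+2$, while a
path with one or two steps costs at most $t+2$. Therefore, $E$
$t$-spans $L$ if and only if, for each edge $\{a,b\}$, it contains one
of
\[
g_0+g_a,\quad g_0+g_b,\quad g_a+g_b,\quad g_0+g_a+g_b.
\]

A vertex cover $C$ thus gives the $t$-spanning set
$B\cup\{g_0+g_a:a\in C\}$. Conversely, let $E$ $t$-span $L$. From each
element of $E\setminus B$ that has a summand $g_a$ with $a\neq0$,
select one such node $a$. The selected nodes form a vertex cover of
size at most $|E|-|B|$. Hence the minimum size of a $t$-spanning set is
$n+1+\tau(H)$.
\end{proof}

\section{Conclusions and Future Work}

Theorem~\ref{thm:main} shows that the MTSCS problem is hard even when
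every path in the lattice is optimal, because choosing the fewest
primitives that reach all vertices already contains vertex cover. By
Corollary~\ref{cor}, no polynomial-time heuristic has a constant-factor
guarantee on all lattices unless $\mathrm{P}=\mathrm{NP}$.

Theorem~\ref{thm:main} uses a natural cost and a specially constructed
workspace, while Theorem~\ref{thm:convex} uses a rectangular workspace
and a specially constructed cost. Neither determines the complexity
when both are natural, as for Dubins costs on the rectangular lattices
studied in~\cite{bs}. We leave that case for future work.

\end{document}
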